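# Importance Weighted Bounds and the Rate of Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighted variational inference (IWVI) with $M$ samples minimizes an upper bound on the KL-divergence between a resampled distribution and the posterior. For a fixed proposal with bounded weights, the bound is $O(1/M)$ and the divergence is $O(1/M^2)$. We show that optimizing the bound can destroy the faster rate. An inequality valid for every variational family implies that the errors of Gaussian IWVI are not summable over $M$ unless the posterior is sub-Gaussian. Under mild conditions, other Gaussians have error $M^{-2+o(1)}$.

For posteriors with exponential tails in $d$ dimensions, we find the optimal bound and its error exactly. They are of order $(\log M)^{d/2}/M$ and $(\log M)^{d/2-1}/M$. Multiplying the fitted covariance by $8/3$ restores the exponent $2$, and so does running IWVI over Student-T distributions.

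## 1 Introduction

Bayesian computation often starts from a tractable density $q(z)$ and corrects it toward a posterior $p(z\mid x)$. A simple correction is to draw $M$ points from $q$ and keep one, chosen in proportion to its importance weight. Call the law of the kept point $q_M(z_1)$. Importance weighted variational inference (IWVI) fits $q$ by maximizing the importance weighted evidence lower bound (IW-ELBO) of Burda et al. [3].

Domke and Sheldon [8] explained why this is a method of inference. They proved that

$$
\underbrace{\log p(x)-\text{IW-ELBO}_M}_{\text{gap } G_M(q)}
=\underbrace{\mathrm{KL}[q_M(z_1)\,\|\,p(z_1\mid x)]}_{\text{error } K_M(q)}
+\mathrm{KL}[q_M(z_{2:M}\mid z_1)\,\|\,q(z_{2:M})],
\tag{1}
$$

where $z_{2:M}$ are the discarded points. They observed that inference depends only on the error, while IWVI minimizes the gap. They also proved that, for fixed $q$ and under moment conditions, the gap is of order $1/M$.

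This leaves open what is lost by minimizing the gap in place of the error. One might expect little loss. With bounded weights the resampled density has relative error $O(1/M)$ [16], so the error is $O(1/M^2)$, much smaller than (1) guarantees. But that calculation holds $q$ fixed, and IWVI chooses $q$ again for each $M$.

Our first contribution is a lower bound on the error at the IWVI solution. For any posterior and any variational family, the errors summed over $M<N$ are at least $N$ times the optimal gap at $N$, less a constant. Thus, if $N$ times the optimal gap grows without bound, however slowly, the errors are not summable. For Gaussian families this happens whenever the posterior is not sub-Gaussian.

Earlier work proved $K_M\le G_M$ [1, 5, 13] and expanded the gap for a fixed proposal [6, 8, 9, 14]. Chérief-Abdellatif et al. [4] study the optimizers under moment conditions, where the limiting criterion is the variance of the weights. Rainforth et al. [15] show that large $M$ can harm stochastic gradients. The loss we find occurs under exact optimization. We know of no earlier lower bound on the rate of the error at the optimizer.

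Our second contribution is an exact asymptotic description of Gaussian IWVI for posteriors with tails like $\exp(-|z|^\beta)$, $0<\beta<2$. This covers the Dirichlet benchmark of [8], and its logistic regression model when the data are not separable. To reach error $\varepsilon$, Gaussian IWVI needs $\varepsilon^{-1+o(1)}$ samples, while a rescaling of its own solution needs only $\varepsilon^{-1/2+o(1)}$. We also prove that the Student-T version of IWVI proposed in [8] attains the faster rate without adjustment.

## 2 Importance Weighted Inference

From now on $p(z)$ denotes the posterior, and all densities are positive on $\mathbb R^d$. The normalizing constant cancels from (1), so we set

$$
w=\frac pq,\qquad R_M=\frac1M\sum_{m=1}^M w(z_m),\qquad G_M(q)=-\mathbb E\log R_M ,
$$

with $z_1,\dots,z_M$ drawn independently from $q$. In particular $G_1(q)=\mathrm{KL}[q\|p]$. If the kept point is listed first, then [8, Thm. 1]

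$$
q_M(z_{1:M})=\frac{p(z_1)\,q(z_{2:M})}{R_M},
\qquad
q_M(z_1)=p(z_1)\,\mathbb E\!\left[\frac1{R_M}\,\Big|\,z_1\right].
\tag{2}
$$

Given a family $\mathcal Q$, an *IWVI solution* is any minimizer $\hat q^M$ of $G_M$ over $\mathcal Q$. Its gap and error are

$$
\hat G_M=G_M(\hat q^M),\qquad \hat K_M=K_M(\hat q^M).
$$

Solutions exist for the parametric families used below (Lemma 8), and the results hold for every choice of solution.

A lower bound on the error is also a lower bound on the worst-case bias of posterior expectations, because

$$
K_M(q)\le\chi^2\big(q_M(z_1)\,\|\,p\big)=\sup_t\frac{(\mathbb E_{q_M}t-\mathbb E_p t)^2}{\mathbb V_p[t]} .
$$

## 3 The Cost of Optimizing the Bound

Resampling largely misses the region where $w>M$. If that region has posterior mass $\tau$, it adds roughly $\tau$ to both the gap and the error. Moderate weights add roughly $1/M$ to the gap, but only $1/M^2$ to the error. So a proposal that minimizes the gap has little reason to push $\tau$ far below $1/M$. The following result makes this precise without any tail assumption.

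**Theorem 1.** *For all $p$, $q$ and $M\ge1$ with $G_M(q)<\infty$,*

$$
K_M(q)\ \ge\ (M+2)\,G_{M+1}(q)-(M+1)\,G_M(q).
\tag{3}
$$

*Consequently, the IWVI solutions of any family with $\hat G_{M_0}<\infty$ satisfy, for all $N>M_0$,*

$$
\sum_{M=M_0}^{N-1}\hat K_M\ \ge\ (N+1)\,\hat G_N-(M_0+1)\,\hat G_{M_0}.
\tag{4}
$$

The right side of (3) resembles the bias of Nowozin's first-order jackknife [14]. Section 4 shows that the leading constant in (4) cannot be increased, even for Gaussian families.

**Corollary 2.** *Let $\mathcal Q$ be all Gaussians, and suppose $-\log p$ is bounded above by a polynomial.*

*(a) If $\mathbb E_p\exp(\epsilon|z|^2)=\infty$ for every $\epsilon>0$, then $\sum_M\hat K_M=\infty$. In particular, $\hat K_M\ge 1/(M\log^2M)$ for infinitely many $M$.*

*(b) If $p$ is bounded and has moments of all orders, then $\inf_{q\in\mathcal Q}K_M(q)\le M^{-2+o(1)}$.*

Both parts apply when the tails are heavier than every Gaussian and lighter than every power. The Gaussian family then contains proposals with exponent $2$, but the objective does not select them.

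It is known that every Gaussian can have weights of infinite variance (see, e.g., [17]). By (b), this alone does not force a slow rate.

## 4 Gaussian Asymptotics

In this section $\mathcal Q$ consists of all Gaussians, with arbitrary mean and covariance. Write $V=-\log p$.

**Tail condition.** $V$ is continuous, and continuously differentiable outside some ball. There are $\beta\in(0,2)$ and a continuous function $H$, positive away from the origin, with $H(tz)=t^\beta H(z)$ for $t>0$ and

$$
\frac{z\cdot\nabla V(z)}{H(z)}\to\beta\qquad\text{as }|z|\to\infty .
$$

Integrating along rays gives $V/H\to1$. Exponential tails are the case $\beta=1$.

For $S\succ0$, let $\|u\|_S^2=u^\top S^{-1}u$. Let $S_*$ minimize $\det S$ subject to $\|u\|_S\le1$ on $\{H\le1\}$. This describes the smallest centered ellipsoid containing $\{H\le1\}$, its centered Löwner ellipsoid. It is unique because the constraints are linear in $S^{-1}$ and $\log\det$ is strictly concave. Put

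$$
\sigma^2=(\log M)^{2/\beta-1},\qquad c_\beta=\frac1\beta\left[\psi(2)-\psi\!\left(\frac4{4-\beta}\right)\right],
$$

where $\psi$ is the digamma function.

**Theorem 3.** *Under the tail condition, the IWVI solutions $\hat q^M=\mathcal N(\mu_M,\Sigma_M)$ satisfy*

$$
4\Sigma_M/\sigma^2\to S_*,\qquad \mu_M/\sigma\to0,
\tag{5}
$$

$$
\hat G_M\sim\frac12\Big(\frac\pi2\Big)^{d/2}(\det S_*)^{1/2}\Big(\int p^2\Big)\,\frac{\sigma^d}{M},
\tag{6}
$$

$$
\hat K_M\sim c_\beta\,\frac{d}{\log M}\,\hat G_M .
\tag{7}
$$

By (5), the fitted covariance diverges, and its shape depends only on the tails of the posterior. By (6), no sequence of Gaussians attains the $1/M$ rate of [8, Thm. 3]. By (7), the error makes up a fraction $c_\beta d/\log M$ of the gap in (1), whatever the other features of the posterior. For exponential tails,

$$
c_1=\frac{\pi}{2\sqrt3}+\frac32\log3-2\approx0.555 .
$$

Summing (7) gives

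$$
\sum_{M<N}\hat K_M\sim\frac{2\beta c_\beta}{2-\beta}\,N\hat G_N .
$$

The constant is about $1.11$ at $\beta=1$ and tends to $1$ as $\beta\to0$. This is the claimed sharpness of (4).

The next result gives the exact price, in the objective, of each faster rate.

**Theorem 4.** *Assume the tail condition. Fix $r\in[1,2]$ and let $\lambda=2r^{2/\beta}/(1+r)$.*

*(a) The proposals $\mathcal N(\mu_M,\lambda\Sigma_M)$ have error at most $M^{-r+o(1)}$ and gap $(\lambda^{d/2}+o(1))\,\hat G_M$.*

*(b) Every sequence of Gaussians with error at most $M^{-r+o(1)}$ has gap at least $(\lambda^{d/2}-o(1))\,\hat G_M$.*

For $\beta=1$ and $r=2$, the factor is $\lambda=8/3$. It does not depend on the posterior or on the dimension.

Two limitations should be noted. These asymptotics are in $\log M$, so the constants need not be accurate at small $M$. Also, the polynomial loss comes from missing tail mass, and it does not extend to uniformly bounded test functions. Their bias is $O(\hat G_M)$ by Lemma 7.

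## 5 Elliptical Distributions

Domke and Sheldon [8] proposed Student-T families for IWVI, motivated by defensive sampling, and supported the proposal with experiments. Let $\mathcal T$ be the multivariate Student-T distributions with any location $\mu$, any scale matrix $\Sigma\succ0$, and any degrees of freedom $\nu\in[2,\infty]$. The value $\nu=\infty$ gives the Gaussians.

**Theorem 5.** *Under the tail condition, IWVI over $\mathcal T$ has $\hat G_M=O(1/M)$ and $\hat K_M=O(1/M^2)$.*

Compared with (6), this removes a power of $\log M$ from the gap. Compared with (7), it removes a factor $M^{1-o(1)}$ from the error. Comparing the two families by their IW-ELBOs can therefore hide most of the benefit of learning $\nu$.

## 6 Examples

**Dirichlet distributions.** Under the stick-breaking transformation used in [8], a Dirichlet with parameters $\alpha_1,\dots,\alpha_{d+1}$ becomes a vector of independent, shifted logits of $\mathrm{Beta}(\alpha_k,b_k)$ variables, where $b_k=\sum_{j>k}\alpha_j$. Then $z\cdot\nabla V=H+O(1)$ with

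$$
H(z)=\sum_k\big(\alpha_k(-z_k)_++b_k(z_k)_+\big),
$$

so $\beta=1$. The set $\{H\le1\}$ has vertices $-e_k/\alpha_k$ and $e_k/b_k$. By Hadamard's inequality, $S_*$ is diagonal with entries $\min(\alpha_k,b_k)^{-2}$. The $k$th fitted variance is therefore asymptotic to $\log M/(4\min(\alpha_k,b_k)^2)$.

**Logistic regression.** Take features $x_i$, labels $s_i=\pm1$ and a Cauchy prior. Then $z\cdot\nabla V=H+O(1)$ with $H(z)=\sum_i(-s_i\,x_i\cdot z)_+$. If every $z\ne0$ strictly misclassifies some point, the tail condition holds with $\beta=1$.

**Gaussian posteriors.** A polynomial loss can also occur when the optimal gap is $O(1/M)$. For factorized approximations of a Gaussian, it first appears in dimension four.

**Theorem 6.** *Let $p$ be Gaussian and let $\mathcal Q$ be the Gaussians with diagonal covariance. There is a unique positive rescaling of the coordinates under which the precision of $p$ is $\frac12(I+A^{-1})$ for a correlation matrix $A$. Let $\gamma$ be the largest eigenvalue of $A$. Then $\hat G_M=O(1/M)$, and some fixed $q\in\mathcal Q$ has error $O(1/M^2)$. The IWVI solutions satisfy*

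$$
\hat K_M=M^{-\frac{\gamma+1}{\gamma-1}+o(1)}\ \text{ if }\gamma>3,
\qquad
\hat K_M\le M^{-2+o(1)}\ \text{ if }\gamma\le3 .
$$

Every nonsingular correlation matrix occurs, so $\gamma$ ranges over $[1,d)$ for $d\ge2$. There is thus no polynomial loss for $d\le3$. For $d\ge4$, the infimum of the exponent is $(d+1)/(d-1)$. For example, with $d=10$ and all posterior correlations equal to $1/2$, one finds $\gamma=4+3\sqrt3$ and an exponent of about $1.24$.

The rescaling comes from the usual moment-matching condition for $\alpha$-divergences [12], studied for factorized Gaussians in [10]. Heavy-tailed weights at variational optima have been observed empirically [7].

## References

[1] P. Bachman and D. Precup. Training deep generative models: Variations on a theme. NIPS Approximate Inference Workshop, 2015.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

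[3] Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. arXiv:1509.00519.

[4] B.-E. Chérief-Abdellatif, R. Douc, A. Doucet and H. Marival. On the asymptotics of importance weighted variational inference. arXiv:2501.08477.

[5] C. Cremer, Q. Morris and D. Duvenaud. Reinterpreting importance-weighted autoencoders. arXiv:1704.02916.

[6] K. Daudel, J. Benton, Y. Shi and A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: Methodology and asymptotics. arXiv:2210.06226.

[7] A. K. Dhaka, A. Catalina, M. Welandawe, M. R. Andersen, J. Huggins and A. Vehtari. Challenges and opportunities in high-dimensional variational inference. arXiv:2103.01085.

[8] J. Domke and D. Sheldon. Importance weighting and variational inference. NeurIPS, 2018. arXiv:1808.09034.

[9] C. J. Maddison et al. Filtering variational objectives. NIPS, 2017.

[10] C. C. Margossian, L. Pillaud-Vivien and L. K. Saul. Variational inference for uncertainty quantification: An analysis of trade-offs. JMLR, 2025.

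[11] N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 2020.

[12] T. Minka. Divergence measures and message passing. Microsoft Research technical report, 2005.

[13] C. A. Naesseth, S. W. Linderman, R. Ranganath and D. M. Blei. Variational sequential Monte Carlo. AISTATS, 2018.

[14] S. Nowozin. Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference. ICLR, 2018.

[15] T. Rainforth et al. Tighter variational bounds are not necessarily better. arXiv:1802.04537.

[16] Ø. Skare, E. Bølviken and L. Holden. Improved sampling-importance resampling and reduced bias importance sampling. *Scandinavian Journal of Statistics*, 2003.

[17] Y. Yao, A. Vehtari, D. Simpson and A. Gelman. Yes, but did it work?: Evaluating variational inference. arXiv:1802.02538.

## A Appendix

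The letters $c$ and $C$ denote positive constants that do not depend on $M$ and may change from line to line.

### A.1 Proof of Theorem 1

We first show that $K_{M+1}\le K_M$, and then bound $K_{M+1}$ from below. Both are finite, since $K_M\le G_M$ and $R_{M+1}\ge\frac M{M+1}R_M$.

**Step 1.** Let $\ell(t)=\mathbb E_q e^{-tw}$. Using $1/x=\int_0^\infty e^{-tx}dt$ in (2) gives $q_M(z_1)=p(z_1)\,h_M(w(z_1))$, where

$$
h_M(w)=M\int_0^\infty e^{-tw}\,\ell(t)^{M-1}\,dt
$$

is decreasing in $w$. The density $p_t\propto p\,e^{-tw}$ has normalizer $-\ell'(t)$. Hence $q_M(z_1)$ is a mixture of the $p_t$, and the mixing variable has survival function $\ell(t)^M$.

Increasing $M$ makes the mixing variable stochastically smaller. Decreasing $t$ makes $w$ stochastically larger under $p_t$, by monotone likelihood ratio. So $w$ is stochastically larger under $q_{M+1}(z_1)$ than under $q_M(z_1)$. Since $h_{M+1}$ is decreasing,

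$$
K_{M+1}=\mathbb E_{q_{M+1}}\log h_{M+1}\le\mathbb E_{q_M}\log h_{M+1}
=K_M-\mathrm{KL}[q_M(z_1)\|q_{M+1}(z_1)]\le K_M .
$$

**Step 2.** Let $n=M+1$. Expectations are now over $n$ independent draws from $q$. By (2), $q_n(z_{1:n})$ has density $f=w(z_1)/R_n\le n$ relative to that law.

Write $\mathrm{Ent}(f)=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef$, with a subscript showing which variables are averaged. Entropy is subadditive over independent variables [2, Ch. 4], meaning $\mathrm{Ent}(f)\le\sum_i\mathbb E\,\mathrm{Ent}_{z_i}(f)$. Together with (1) and symmetry, this gives

$$
G_n-K_n=\mathbb E\,\mathrm{Ent}_{z_{2:n}}(f)\le M\,\mathbb E\,\mathrm{Ent}_{z_n}(f).
$$

For any $f_0>0$ that does not depend on $z_n$,

$$
\mathrm{Ent}_{z_n}(f)\le\mathbb E_{z_n}[f\log(f/f_0)-f+f_0],
$$

because the right side is minimized at $f_0=\mathbb E_{z_n}f$. Take $f_0=w(z_1)/R_M$, and let $X=f/f_0=R_M/R_n$. Exchangeability gives $\mathbb Ef=\mathbb Ef_0=\mathbb EX=1$. Since $X$ is symmetric in $z_1,\dots,z_M$, it also gives $\mathbb E[f\log X]=\mathbb E[X\log X]$. Therefore

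$$
G_n-K_n\le M\,\mathbb E[X\log X-X+1].
$$

Now $0<X\le n/M$. On this interval,

$$
x\log x-x+1\le\frac nM\,(x-1-\log x).
$$

Indeed, both sides and their derivatives vanish at $1$, and the second derivatives satisfy $1/x\le n/(Mx^2)$. It follows that

$$
G_n-K_n\le n\,\mathbb E[-\log X]=n\,(G_M-G_n).
$$

Rearranging and using Step 1 proves (3).

**Step 3.** Apply (3) to $\hat q^M$ and use $G_{M+1}(\hat q^M)\ge\hat G_{M+1}$. This gives $\hat K_M\ge(M+2)\hat G_{M+1}-(M+1)\hat G_M$, which telescopes to (4). ∎

### A.2 Reduction to a Single Sample

The remaining proofs replace the gap and the error by integrals over one point. Let $y=w/M$ and

$$
g(y)=\frac{y-\log(1+y)}{y},\qquad k(y)=\frac{y-\log(1+y)}{1+y},
$$

$$
\delta=\mathbb E_p\min(1,y),\qquad \bar G=\mathbb E_p\,g(y),\qquad \bar K=\mathbb E_p\,k(y).
$$

We have $g(y)\le\min(1,y/2)$, $g(y)=y/2+O(y^2)$, and $k(y)\asymp\min(1,y)^2$. In particular, $\delta^2\le C\bar K$.

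Call a sequence of proposals, indexed by $M$, *regular* if $\delta\le M^{-1/2}$ and $G_1\le M^C$ for all large $M$. The following two lemmas are proved in Section A.4.

**Lemma 7.** *(a) For every $q$ and $M$, $\delta\le C(G_M+1/M)$ with a universal constant $C$.*

*(b) Along a regular sequence,*

$$
G_M=\bar G-\frac1{2M}+O(\delta^2),\qquad
\sqrt{K_M}=\sqrt{\bar K}+O(\delta),\qquad
\int|q_M-p|=O(\delta).
$$

*In particular, $K_M=O(\bar K)$.*

**Lemma 8.** *Let $\mathcal Q\subseteq\mathcal T$ be closed in the parameter space $\mathbb R^d\times\{\Sigma\succ0\}\times[2,\infty]$.*

*(a) If $G_M$ is finite somewhere on $\mathcal Q$, it has a minimizer in $\mathcal Q$.*

*(b) Suppose a sequence in $\mathcal Q$ has $G_M=O(1/M)$. Then $\delta=O(1/M)$ and the parameters stay in a compact set. Along any subsequence converging to $q$,*

$$
\int p^2/q\le\liminf 2M\bar G<\infty .
$$

**Proof of Corollary 2.** (a) Every Gaussian has finite $G_1$. Suppose $\sum_M\hat K_M<\infty$. Then (4) gives $\hat G_M=O(1/M)$, so by Lemma 8 some Gaussian $q$ has $\int p^2/q<\infty$. For small $\epsilon$, Cauchy–Schwarz gives

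$$
\big(\mathbb E_pe^{\epsilon|z|^2}\big)^2\le\Big(\int p^2/q\Big)\,\mathbb E_qe^{2\epsilon|z|^2}<\infty,
$$

a contradiction.

(b) Take $q=\mathcal N(0,M^{2\epsilon}I)$ with $\epsilon$ small. On $\{|z|\le M^\epsilon\}$ we have $w\le CM^{\epsilon d}$. The complement has posterior mass $O(M^{-2})$. So $\bar K=O(M^{-2+2\epsilon d})$, and the sequence is regular. Apply Lemma 7 and let $\epsilon\to0$. ∎

**Proof of Theorem 5.** A fixed member of $\mathcal T$ with finite $\nu$ has bounded weights. It has finite $G_1$ because $\nu\ge2>\beta$. Lemma 7 then gives $\hat G_M=O(1/M)$.

By Lemma 8, the parameters of the solutions stay in a compact set, and every limit point has $\int p^2/q<\infty$. No Gaussian has this property, since $\beta<2$. Hence $\nu$ is bounded for large $M$, and $\hat q^M(z)\ge c(1+|z|)^{-C}$. Both $w$ and $G_1$ are then bounded uniformly in $M$. So the sequence is regular and $\hat K_M=O(\bar K)=O(M^{-2})$. ∎

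**Proof of Theorem 6.** Assume $p=\mathcal N(0,P^{-1})$. A wide enough $q\in\mathcal Q$ has bounded weights. By Lemma 7 it has gap $O(1/M)$ and error $O(1/M^2)$. By Lemma 8, the solutions form a regular sequence with $\delta=O(1/M)$.

Any fixed $q'$ has $2M\bar G\le\int p^2/q'$. Lemmas 7 and 8 therefore show that every limit point of the solutions minimizes $\int p^2/q$ over $\mathcal Q$.

For $q=\mathcal N(\mu,W^{-1})$, this integral is finite exactly when $W\prec2P$. It is even and strictly convex in $\mu$, so the minimizer has $\mu=0$. Its logarithm is then

$$
\text{const}-\tfrac12\log\det W-\tfrac12\log\det(2P-W).
$$

This is strictly convex in the diagonal matrix $W$ and diverges at the boundary. Its unique stationary point is characterized by $A=W^{1/2}(2P-W)^{-1}W^{1/2}$ having unit diagonal. Rescale the coordinates so that $W=I$. Then $P=\frac12(I+A^{-1})$ and $\hat q^M\to\mathcal N(0,I)$.

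Put $z=u\sqrt{\log M}$ and $H(u)=u^\top Pu/2$. Locally uniformly in $u$,

$$
p\,\min(1,y)^2=M^{-H-2(1+H-|u|^2/2)_++o(1)} .
$$

The Jacobian is $M^{o(1)}$, and $\{H(u)>3\}$ has posterior mass $M^{-3+o(1)}$. On $\{H=r\}$, the maximum of $|u|^2/2$ is $2\gamma r/(\gamma+1)$. Hence $\bar K=M^{-\kappa+o(1)}$ with

$$
\kappa=\inf_{r\ge0}\Big[r+2\Big(1-r\,\frac{\gamma-1}{\gamma+1}\Big)_+\Big]=\min\Big\{2,\frac{\gamma+1}{\gamma-1}\Big\}.
$$

If $\gamma>3$, then $\delta^2=o(\bar K)$, so $\hat K_M\sim\bar K$. Otherwise use $\hat K_M=O(\bar K)$. ∎

### A.3 Asymptotics

Assume the tail condition. Let $L=\log M$ and $\rho=L^{1/\beta}$, so that $\rho^2=\sigma^2L$. For $q=\mathcal N(\mu,\Sigma)$, write

$$
Q(z)=\tfrac12\|z-\mu\|_\Sigma^2,\qquad D=\det(2\pi\Sigma)^{1/2},\qquad y=\frac DM\,e^{Q-V}.
$$

A sequence of Gaussians has *type $(S,m)$* if $4\Sigma/\sigma^2\to S\succ0$ and $\mu/\sigma\to m$. Define

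$$
\theta(S)=\max_{H(u)\le1}\|u\|_S^2,\qquad
\Phi(S,m)=\frac12\Big(\frac\pi2\Big)^{d/2}(\det S)^{1/2}\,e^{2\|m\|_S^2}\int p^2 .
$$

Let $r(\theta)$ be the unique positive root of $2\theta r^{2/\beta}=1+r$. It is strictly decreasing in $\theta$, and $r(1)=1$.

The next two lemmas are also proved in Section A.4. The first separates the center of the posterior from its tail. The second shows that only sequences having a type need be considered.

**Lemma 9.** *Take a sequence of type $(S,m)$, and let $\theta=\theta(S)$. For small enough $\eta>0$, the set $B=\{z:H(z)\le\eta L\}$ has the following properties.*

*(a) On $B$, $Q\le V/2+C$ and $y=O(\sigma^d/M)$. Moreover, $\mathbb E_p[g(y);B]\sim\Phi(S,m)\,\sigma^d/M$.*

*(b) For $j=1,2$, there are constants $r_j>j$ such that*

$$
\mathbb E_p[\min(1,y)^j;B^c]=M^{-\min\{r(\theta),\,r_j\}+o(1)} .
$$

*(c) Suppose $\theta=1$, and let $U$ be an open neighborhood of $\{u:H(u)=\|u\|_S=1\}$. Then*

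$$
\mathbb E_p[\min(1,y);B^c\setminus\rho U]=O(M^{-1-c}).
$$

*In particular, if $\theta\le1$, then $\delta\le M^{-1+o(1)}$ and the sequence is regular.*

**Lemma 10.** *Any sequence of Gaussians with $G_M=O(\sigma^d/M)$ has a subsequence of some type $(S,m)$ with $\theta(S)\le1$.*

Since $\sigma\to\infty$, Lemmas 7 and 9 show that a sequence of type $(S,m)$ with $\theta(S)\le1$ satisfies

$$
G_M\ge(\Phi(S,m)+o(1))\,\sigma^d/M,\qquad\text{with equality if }\theta(S)<1 .
\tag{8}
$$

**Proof of Theorem 3, Eqs. (5) and (6).** Apply (8) to sequences of type $(\lambda S_*,0)$ and let $\lambda\downarrow1$. This gives

$$
\limsup M\hat G_M/\sigma^d\le\Phi(S_*,0).
$$

By Lemma 10, every subsequence of the solutions has a further subsequence of some type $(S,m)$ with $\theta(S)\le1$. By (8), $\Phi(S,m)\le\Phi(S_*,0)$. The definition and uniqueness of $S_*$ force $S=S_*$ and $m=0$. This proves (5), and then (8) gives (6). ∎

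**Proof of Theorem 3, Eq. (7).** We determine the size of the tail contribution by perturbing the solution. For $|s|\le1$, multiply $\Sigma_M$ by $e^{s/L}$. The resulting sequence still has type $(S_*,0)$, uniformly in $s$. Its scaled weights are

$$
y_s=y\,\exp\Big(\frac{ds}{2L}+(e^{-s/L}-1)\,Q\Big).
\tag{9}
$$

By optimality and Lemma 7,

$$
\mathbb E_p\,g(y_s)-\mathbb E_p\,g(y)\ge-M^{-2+o(1)}=o(\hat G_M/L).
\tag{10}
$$

*The center.* By Lemma 9(a),

$$
\mathbb E_p[g(y_s);B]=\frac{D\,e^{ds/(2L)}}{2M}\int_B p^2\exp\big(e^{-s/L}Q\big)+O(\sigma^{2d}/M^2).
$$

The integral differs from its value at $s=0$ by at most $(C/L)\int_Bp^2Qe^{2Q}$. Here $Q\to0$ pointwise, and the integrand is at most $Cp\,(1+|V|)$. So the difference is $o(1/L)$ by dominated convergence. Using (6),

$$
\mathbb E_p[g(y_s)-g(y);B]=\Big(\frac{ds}2+o(1)\Big)\frac{\hat G_M}{L}.
\tag{11}
$$

*The tail.* Write $z=e^\tau v$ with $H(v)=1$. Lebesgue measure becomes $e^{\tau d}\,d\tau\,\omega(dv)$ for a finite measure $\omega$. For small $\epsilon>0$, let

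$$
Z_\epsilon=\{z=e^\tau v:\ \|v\|_{S_*}^2>1-\epsilon^2,\ \ |H(z)/L-1|<\epsilon\}.
$$

This set has the form $\rho U$ of Lemma 9(c). So the complement of $B\cup Z_\epsilon$ contributes $o(\hat G_M/L)$ to both $\mathbb E_p\,g(y_s)$ and $\mathbb E_p\,k(y)$.

For large $M$, (5) and the tail condition give, on $Z_\epsilon$,

$$
Q=(2+O(\epsilon))L,\qquad z\cdot\nabla Q=(4+O(\epsilon))L,\qquad z\cdot\nabla V=(\beta+O(\epsilon))L .
$$

Fix $v$ and put $x=\log y$. Along the ray through $v$,

$$
\frac{\partial x}{\partial\tau}=(4-\beta+O(\epsilon))L,\qquad
\frac{\partial}{\partial\tau}\log\big(p\,e^{\tau d}\big)=-(\beta+O(\epsilon))L .
$$

Where $H(z)=rL$, the ratio $x/L$ tends to $2\|v\|_{S_*}^2r^{2/\beta}-1-r$. At the endpoints $r=1\pm\epsilon$, this equals $\pm(4/\beta-1)\epsilon+O(\epsilon^2)$. So $x$ increases through an interval containing $[-\epsilon L,\epsilon L]$.

Change variables from $\tau$ to $x$. The posterior density on the ray becomes

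$$
f_v(x)=f_v(0)\exp\big(-ax+O(\epsilon)(1+|x|)\big),\qquad a=\frac{\beta}{4-\beta}\in(0,1),
$$

uniformly in $v$. Also, (9) gives $\log y_s=x-2s+O(\epsilon)$.

Let $b_M=\int f_v(0)\,\omega(dv)$, integrated over the directions in $Z_\epsilon$. For $F\in\{g,k\}$, let $J_F=\int_0^\infty F(y)\,y^{-a-1}dy$. Since $F(e^x)\le C\min(1,e^x)$ and $0<a<1$, dominated convergence gives

$$
\mathbb E_p[F(y_s);Z_\epsilon]=b_M\big(e^{-2as}J_F+o(1)\big),
\tag{12}
$$

uniformly in $s$, as first $M\to\infty$ and then $\epsilon\to0$. We may thus let $\epsilon$ tend to zero with $M$, slowly enough that (12) holds and the complement of $B\cup Z_\epsilon$ still contributes $o(\hat G_M/L)$.

*Balancing the two parts.* Put $\xi_M=b_MJ_gL/\hat G_M$. Eqs. (10)–(12) give

$$
\frac{ds}2+\xi_M\big(e^{-2as}-1+o(1)\big)\ge o(1).
$$

Taking $s=1$ shows that $\xi_M$ is bounded. Any limit point $\xi$ satisfies $ds/2+\xi(e^{-2as}-1)\ge0$ on $[-1,1]$, with equality at $s=0$. The derivative at $0$ must vanish, so $\xi_M\to d/(4a)$.

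The center contributes only $O(\sigma^{2d}/M^2)$ to $\bar K$, and $\delta^2\le M^{-2+o(1)}$. So (12) and Lemma 7 give

$$
\hat K_M\sim b_MJ_k\sim\frac d{4a}\,\frac{J_k}{J_g}\,\frac{\hat G_M}L .
$$

*The constant.* Integration by parts gives

$$
J_g=\frac1{1+a}\int_0^\infty\frac{y^{-a}}{1+y}\,dy=\frac{\pi}{(1+a)\sin\pi a},
\qquad
J_k=\frac1a\int_0^\infty\frac{y^{-a}\log(1+y)}{(1+y)^2}\,dy .
$$

Differentiate $\int_0^\infty y^{-a}(1+y)^{-b}dy=\Gamma(1-a)\Gamma(a+b-1)/\Gamma(b)$ in $b$ at $b=2$. This gives

$$
J_k=\frac{\pi}{\sin\pi a}\,\big[\psi(2)-\psi(1+a)\big].
$$

Since $(1+a)/(4a)=1/\beta$ and $1+a=4/(4-\beta)$, Eq. (7) follows. ∎

**Proof of Theorem 4.** The choice of $\lambda$ means that $r(1/\lambda)=r$, and $\lambda\ge1$.

(a) The sequence has type $(\lambda S_*,0)$, with $\theta=1/\lambda$. Lemma 9 gives $\bar K\le M^{-r+o(1)}$, and Lemma 7 gives the same bound on the error. The gap follows from (8) when $\lambda>1$, and there is nothing to prove when $\lambda=1$.

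(b) Suppose the gap is at most $(\lambda^{d/2}-\epsilon)\hat G_M$ along a subsequence. By Lemma 10, we may assume it has type $(S,m)$ with $\theta=\theta(S)\le1$.

If $r(\theta)<r$, Lemma 9 gives $\bar K=M^{-r(\theta)+o(1)}$ and $\delta^2=o(\bar K)$. Then $K_M\sim\bar K$, contrary to the assumed rate. So $r(\theta)\ge r$, which means $\theta(S/\lambda)\le1$. Hence $\det S\ge\lambda^d\det S_*$. Now (8) and (6) contradict the assumed bound on the gap. ∎

### A.4 Proofs of Lemmas

**Proof of Lemma 7.** Since $\mathbb E_p[1/y]=M$, Jensen's inequality gives $\delta\ge\mathbb E_p\frac{y}{1+y}\ge\frac1{M+1}$. Let

$$
\Delta(t)=\mathbb E_p\frac{e^{-ty}-1+ty}{y},\qquad 0\le\Delta(t)\le\min\{t,\ t(1+t)\delta\}.
$$

Because $p=Myq$,

$$
\Lambda(t):=\mathbb Ee^{-tR_M}=\Big(1-\frac{t-\Delta(t)}M\Big)^M .
$$

Frullani's formula for the logarithm, a standard device for such expectations [11], gives

$$
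G_M=\int_0^\infty\big(\Lambda(t)-e^{-t}\big)\frac{dt}t .
\tag{13}
$$

The integrand is nonnegative by Jensen's inequality.

(a) We may assume $M\ge4$. For $t\in[1,2]$ we have $\Delta(t)\ge\Delta(1)\ge\delta/e$. Using $\log(1-x)\ge-x-x^2$ on $[0,\frac12]$ gives $\Lambda(t)\ge e^{-t}(1+\delta/e-4/M)$. Now restrict (13) to $[1,2]$.

(b) *The gap.* Let $T=\delta^{-1/4}$, so that $M^{1/8}\le T\le(M+1)^{1/4}$. For $t\le T$, expanding the logarithm and using $1/M\le2\delta$ gives

$$
\Lambda(t)=e^{-t}\Big[1+\Delta(t)-\frac{t^2}{2M}+O\big(\delta^2t^2(1+t)^2\big)\Big].
\tag{14}
$$

Since $\int_0^\infty e^{-t}\Delta(t)\,dt/t=\bar G$, the range $t\le T$ contributes $\bar G-1/(2M)+O(\delta^2)$ to (13).

For $t>T$ and large $M$, monotonicity gives $\Lambda(t)^{1-1/M}\le e^{-T/2}$. So this range contributes at most

$$
e^{-T/2}\int_1^\infty\mathbb E_qe^{-ty}\,\frac{dt}t\le e^{-T/2}\big(1+\mathbb E_q\log_+(1/y)\big).
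$$

By regularity, $\mathbb E_q\log_+(1/y)\le\log M+G_1+1\le M^C$. The contribution is therefore $o(\delta^2)$.

*The error.* By (2), the ratio $q_M(z_1)/p(z_1)$ equals

$$
h=\int_0^\infty e^{-ty}\Lambda(t)^{1-1/M}\,dt\le\frac1y .
$$

By (14), $\Lambda(t)^{1-1/M}=e^{-t}\big(1+O(\delta t(1+t))\big)$ for $t\le T$. Hence, uniformly in $y$,

$$
h=\frac{1+O(\delta)}{1+y}+O\Big(\frac{e^{-T/2}}y\Big).
\tag{15}
$$

Let $\phi(h)=h\log h-h+1$. Then $K_M=\mathbb E_p\phi(h)$ and $k(y)=\phi(1/(1+y))$. Put $y_0=e^{-T/4}$.

On $\{y<y_0\}$, (15) gives $yh\le Cy_0$, and $\phi(h)\le1+h\log_+(1/y)$. Using $p=Myq$, this set contributes at most

$$
CMy_0\big(1+\mathbb E_q\log_+(1/y)\big)=o(\delta^2)
$$

to each of $K_M$, $\bar K$ and $\mathbb E_p|h-1|$.

On $\{y\ge y_0\}$, (15) gives $h=(1+O(\delta))/(1+y)$. This implies $\mathbb E_p|h-1|=O(\delta)$. Also, $\sqrt{\phi(h)}$ is a Lipschitz function of $\log h$ for $0<h\le2$, because $h|\log h|/\sqrt{\phi(h)}$ is bounded there. Thus $\sqrt{\phi(h)}=\sqrt{k(y)}+O(\delta)$ on this set. The triangle inequality in $L^2(p)$ completes the proof. ∎

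**Proof of Lemma 8.** We first show that $\int\min(p,q)\to0$ when the parameters leave every compact set. The standard members of $\mathcal T$, with $\mu=0$ and $\Sigma=I$, form a tight family whose one-dimensional marginal densities are uniformly bounded. Passing to a subsequence, there are two cases.

- The largest eigenvalue of $\Sigma$ diverges, or it stays bounded while $|\mu|\to\infty$. Then $q$ gives vanishing mass to every fixed ball.
- The smallest eigenvalue of $\Sigma$ tends to zero. Then $q$ concentrates on slabs of vanishing width, and these have vanishing mass under $p$.

In both cases the overlap tends to zero.

(a) We have $G_M=\mathbb E[R_M-1-\log R_M]$. Written as a Lebesgue integral, this has a nonnegative integrand that is continuous in the parameters. So $G_M$ is lower semicontinuous by Fatou's lemma. Since $q_M(z_1)\le Mq(z_1)$, the Bretagnolle–Huber inequality gives

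$$
M\int\min(p,q)\ge\int\min(p,q_M)\ge\tfrac12e^{-K_M}\ge\tfrac12e^{-G_M}.
$$

The sublevel sets of $G_M$ are therefore compact.

(b) By Lemma 7(a), $M\delta=\mathbb E_p\min(M,w)\le C$ for some $C\ge1$. For $M>2C$, the set $\{w\le2C\}$ has posterior mass at least $\frac12$. So $\int\min(p,q)\ge1/(4C)$, which gives compactness. Along a subsequence converging to $q$, we have $2Mg(y)\to p/q$ pointwise. Fatou's lemma and $\bar G\le\delta$ finish the proof. ∎

**Proof of Lemma 9.** (a) We have $Q\le C+C|z|^2/\sigma^2$. On $B$,

$$
|z|^2/\sigma^2\le CH\,(H/L)^{2/\beta-1}\le C\eta^{2/\beta-1}H .
$$

Since $H\le2V+C$, a small $\eta$ gives $Q\le V/2+C$. Then $y\le CD/M=O(\sigma^d/M)$ on $B$, and so

$$
\mathbb E_p[g(y);B]\sim\frac D{2M}\int_Bp^2e^Q .
$$

Here $Q\to2\|m\|_S^2$ pointwise and $D\sim(\pi\sigma^2/2)^{d/2}(\det S)^{1/2}$. Dominated convergence gives the claim.

(b) Put $z=\rho u$. Locally uniformly in $u$, we have $V/L\to H(u)$ and $Q/L\to2\|u\|_S^2$. Also $\log D=o(L)$. Hence

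$$
p\,\min(1,y)^j=M^{-I_j(u)+o(1)},\qquad I_j=H+j\big(1+H-2\|u\|_S^2\big)_+ .
$$

The Jacobian $\rho^d$ is $M^{o(1)}$. For each fixed $b$, the set $\{H(u)>b\}$ has posterior mass at most $M^{-b+o(1)}$. Since $I_j$ is continuous, the integral over $B^c$ equals $M^{-\inf I_j+o(1)}$, with the infimum taken over $\{H\ge\eta\}$.

On $\{H=r\}$, the minimum of $I_j$ is

$$
F_j(r)=r+j\big(1+r-2\theta r^{2/\beta}\big)_+ .
$$

This function is strictly concave on $[0,r(\theta)]$ and equals $r$ from $r(\theta)$ onward. Shrink $\eta$ so that $2\theta\eta^{2/\beta}\le\eta$. Then $\eta<r(\theta)$ and $r_j:=F_j(\eta)>j$. The infimum is therefore $\min\{r_j,r(\theta)\}$.

(c) If $\theta=1$, then $F_1(r)>1$ for all $r\ge\eta$ except $r=1$. On $\{H=1\}$ we have $I_1=1+2(1-\|u\|_S^2)$. So within $\{H\ge\eta\}$, the function $I_1$ equals $1$ only where $H(u)=\|u\|_S=1$. It is continuous and tends to infinity, so it exceeds $1+2c$ outside $U$ for some $c>0$. The estimate in (b) gives the claim.

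Finally, if $\theta\le1$, then (a) and (b) give $\delta\le M^{-1+o(1)}$. Since $V\le C(1+|z|^\beta)$, we also have $G_1=O(\sigma^\beta)$. So the sequence is regular. ∎

**Proof of Lemma 10.** By Lemma 7(a),

$$
\delta=\int\min\Big(p,\frac{p^2}{Mq}\Big)=O(\sigma^d/M).
\tag{16}
$$

Choose $\epsilon>0$ so that $H(\pm\epsilon e_i)\le\frac14$ for all $i$. For large $M$, we have $p\ge M^{-1/3}$ on the unit balls around the $2d$ points $\pm\epsilon\rho e_i$.

Suppose $q\le1/M$ at one of these points. By log-concavity, the same holds on half of the surrounding ball. This gives $\delta\ge cM^{-2/3}$, contradicting (16). So $-\log q=Q+\log D\le L$ at all $2d$ points. Averaging over them, and using $\log D\ge-\frac12\operatorname{tr}\Sigma^{-1}$, gives

$$
\Big(\frac{\epsilon^2\rho^2}{2d}-\frac12\Big)\operatorname{tr}\Sigma^{-1}\le L .
$$

Hence $\Sigma\succeq c\sigma^2I$.

Next, restrict (16) to the unit ball around the origin, where $p\ge c$. This gives

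$$
D\exp\Big(\min_{|z|\le1}Q(z)\Big)=O(\sigma^d).
$$

Together with the lower bound on $\Sigma$, this implies $\Sigma\preceq C\sigma^2I$, and then $|\mu|=O(\sigma)$. So some subsequence has a type $(S,m)$.

For that subsequence, Lemma 9(b) gives $\delta\ge M^{-r(\theta(S))+o(1)}$. By (16), $r(\theta(S))\ge1$, which means $\theta(S)\le1$. ∎
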